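# Variable Selection with Wide Bayesian Neural Networks in Growing Dimension: Sharp Thresholds, Exact Error Control and the Failure of Bernstein–von Mises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable selection by gradient importance in wide Bayesian ReLU networks with ordinary Gaussian priors, for $P$ binary inputs and sample sizes from order $P$ up to any power of $P$. (1) Selection has a sharp threshold, which we compute with its constant. Variables that enter only through interactions of order $k$ are recovered from about $P^{4k/5}$ observations, although prediction needs $P^k$. (2) The Bernstein–von Mises phenomenon fails. Even with ideal centering, the credible-interval rule can make a false discovery with probability tending to one, and we determine when it does. (3) We find the null law of the importance scores far enough into the tail to obtain a selection rule with asymptotically exact family-wise error. This rule attains the threshold in (1).

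## 1 Introduction

Variable selection in a nonlinear regression with many inputs meets two obstacles. Learning the regression function may take far more data than are available, and a decision must be made for all inputs at once. Liu [1] proposed to address both with a Bayesian neural network (BNN). His method measures the importance of an input by the squared norm of the corresponding partial derivative, and selects the inputs whose simultaneous credible intervals exclude zero. In his experiments a plain Gaussian prior suffices, and importance is learned much faster than the regression function.

The theory in [1] leaves these observations unexplained. It keeps the dimension fixed, and its Bernstein–von Mises (BvM) limit has variance zero at an irrelevant variable, which is where false discoveries occur.

**Summary of Contributions.** We answer the two questions of [1] in growing dimension, for wide networks and binary inputs.

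1. *Learning accuracy.* Each importance score is the sum of a baseline common to all variables, a shrunken copy of the true importance, and a small error (Theorem 1). For interactions of order $k\ge2$, this leads to a sharp selection threshold with exponent
$$\kappa_k=\frac{4k-1+\lfloor(4k-1)/5\rfloor}{6}$$
(Theorem 2). The gap $k-\kappa_k$ between prediction and selection is unbounded.
2. *Uncertainty quantification.* At an irrelevant variable, the posterior variance and the sampling variance have different explicit forms (Theorem 3). The sampling law can nevertheless be estimated from a single fit, accurately enough for exact control of multiple comparisons (Theorem 4).

These results are proved at infinite width and then transferred to networks of polynomial width (Proposition 1).

**Related Work.** BvM theorems for networks in fixed dimension appear in [1, 2]. In growing dimension, kernel regression learns only the components of degree below $\log n/\log P$ [3, 4]. Its risk is described by shrinkage factors and generalized cross-validation [5].

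Gradients of kernel predictors underlie recursive feature machines [6]. The closest results are by Zhu, Davis, Drusvyatskiy and Fazel [7, 8], also for binary inputs. In [7], squared derivatives averaged over the training points are approximated with additive error $O(1/P)$. This detects order $k$ when $n\ge P^{k-1/2+\epsilon}$, and a modified statistic lowers the requirement to $P^{k-1+\epsilon}$. In [8], a subspace is recovered from the components that have already been learned. Thus these guarantees reach at most one degree beyond prediction. We average over the input distribution and resolve the scores down to their random fluctuations, which reveals arbitrarily many further degrees.

Freedman [9] found a mismatch of Bayesian and frequentist variances for a quadratic functional in a sequence model. Our proofs use the leave-one-observation-out and leave-one-variable-out method [10], the small-ball method [11], and Lindeberg replacement as in [12].

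## 2 Background

**Regression Model.** We observe $y_i=f_0(x_i)+\varepsilon_i$ for $i\le n$. The $x_i$ are independent and uniform on $\{-1,1\}^P$, and the errors are independent $N(0,s^2)$ with known $s>0$. Every function has an expansion $f=\sum_Sf_S\chi_S$, where $\chi_S(x)=\prod_{p\in S}x_p$, and $\|f\|^2=\sum_Sf_S^2$. A variable is *relevant* if $f_0$ depends on it.

**Model Space.** The network has a fixed number $L\ge1$ of hidden ReLU layers of width $N$, and a linear output. Weights are independent $N(0,\sigma_w^2/\text{fan-in})$ and biases are independent $N(0,\sigma_b^2)$, with $\sigma_w,\sigma_b>0$. As $N\to\infty$, the prior becomes a Gaussian process with covariance $h(x\cdot x'/P)$ [13]. Here $h=h_L$, where
$$h_0(u)=\sigma_b^2+\sigma_w^2u,\qquad h_l=\sigma_b^2+\tfrac12\sigma_w^2h_{l-1}(1)\,\varkappa\big(h_{l-1}/h_{l-1}(1)\big),$$
and $\pi\varkappa(u)=\sqrt{1-u^2}+(\pi-\arccos u)u$. The Taylor coefficients of $\varkappa$ are nonnegative, infinitely many are positive, and $\varkappa'(1)=1$. Since $\sigma_b>0$, it follows that
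$$h(u)=\sum_{m\ge0}a_mu^m,\qquad a_m>0,\qquad h'(1)<\infty.\tag{1}$$
Theorems 1–4 hold for every fixed $h$ satisfying (1). We write $h(x\cdot x'/P)=\sum_S\lambda_S\chi_S(x)\chi_S(x')$. Quantities such as $\lambda_S$ that depend only on $l=|S|$ are also indexed by $l$.

Let $\mathbf K$ be the kernel matrix, $G=(\mathbf K+s^2I)^{-1}$ and $\beta=Gy$. The posterior is Gaussian, with mean $\hat f(x)=\sum_i\beta_ih(x_i\cdot x/P)$ and a covariance operator that we denote by $C$.

**Measure of Variable Importance.** For a binary input, the partial derivative is $\partial_pf(x)=\frac12\{f(x^{p\to1})-f(x^{p\to-1})\}$. The importance of $x_p$ is
$$\Psi_p(f)=\|\partial_pf\|^2=\|A_pf\|^2,$$
where $A_p$ projects onto the span of $\{\chi_S:S\ni p\}$. We call $\Psi_p(\hat f)$ the *score* of $x_p$. Differentiating the kernel expansion of $\hat f$ in $\mathbb R^P$ gives the same threshold and the same error control (Remark 1).

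**Shrinkage Factors.** Put
$$t=E\operatorname{tr}G,\qquad\gamma_S=\frac{t\lambda_S}{1+t\lambda_S},\qquad\rho=\frac nt,\qquad v=\frac{n\,E|\beta|^2}{t^2}.$$
The posterior mean shrinks $f_{0,S}$ by about $\gamma_S$, and $\gamma_l\asymp\min(1,n/P^l)$ for fixed $l$. Both $\rho$ and $v$ are of order one. If $P^j\ll n\ll P^{j+1}$ for an integer $j\ge1$, then $\rho=\rho_j+o(1)$ and $v=v_j+o(1)$, where
$$\rho_j=s^2+\sum_{m>j}a_m,\qquad v_j=s^2+\sum_{|S|>j}f_{0,S}^2.\tag{2}$$
So $\rho$ is the unexplained variance that the prior expects, and $v$ is the actual one. These facts are proved in Appendix A under Assumption 1 below.

## 3 Learning Variable Importance in Growing Dimension

**Assumption 1.** $P\to\infty$, with $h$ and $s$ fixed. For some constant $\kappa_0$, we have $P/\kappa_0\le n\le P^{\kappa_0}$ and $\|f_0\|_\infty\le\kappa_0$. At most $\sqrt P$ variables are relevant.

This assumption is in force throughout. It includes the proportional regime and all the critical regimes $n\asymp P^j$.

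### 3.1 Rate of Concentration

By symmetry, all irrelevant variables have the same expected score $b_n$. Define
$$D_p=\Psi_p(\hat f)-b_n,\qquad\mu_p=\sum_{S\ni p}\gamma_S^2f_{0,S}^2,\qquad\sigma_n^2=\frac{2v^2}{n^2}\sum_{S\ni1}\gamma_S^4.$$

**Theorem 1 (Concentration of the scores).** For every fixed $q\ge2$, uniformly in $p$,
$$\big(E|D_p-\mu_p|^q\big)^{1/q}=O\big(\sigma_n+\sqrt{\mu_p/n}\big).$$

The proof is in Appendix B. The baseline $b_n$ is always at least of order $P^{-3/2}$, whereas $\sigma_n=O((nP)^{-1/2})$. Relevant and irrelevant variables share the baseline up to this finer scale, so a signal far below the baseline can be detected.

**The Curse of Dimensionality.** Let $f_0$ be a fixed function of finitely many variables. For a relevant $p$, let $k_p$ be the smallest size of a set $S\ni p$ with $f_{0,S}\ne0$. Put
$$k=\max_pk_p,\qquad\psi_*=\min_{p:\,k_p=k}\ \sum_{S\ni p,\,|S|=k}f_{0,S}^2.$$

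**Theorem 2 (Sharp threshold).** Suppose $k\ge2$, and let $j=\lfloor(4k-1)/5\rfloor$. Let $\ell_P=\log P$ if $k=2$, and $\ell_P=\sqrt{\log P}$ otherwise. Define
$$n_*=\left(\frac{2\,v_j\,\rho_j^2\,\ell_P}{h^{(k)}(0)^2\,\psi_*\sqrt{(j-1)!}}\right)^{1/3}P^{\kappa_k}.$$
For every $\epsilon>0$, the following hold with probability tending to one.

(a) If $n\ge(1+\epsilon)n_*$, every relevant variable has a higher score than every irrelevant variable.

(b) If $n\le(1-\epsilon)n_*$, some irrelevant variable has a higher score than some relevant variable. Hence no cutoff on the scores recovers the relevant set.

The proof is in Appendix D. The exponents of $P$ compare as follows.

| Order $k$ | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Prediction | 2 | 3 | 4 | 5 | 10 | 20 |
| Sufficient for gradient scores in [7] | 3/2 | 5/2 | 7/2 | 9/2 | 19/2 | 39/2 |
| Threshold $\kappa_k$ | 4/3 | 13/6 | 3 | 11/3 | 23/3 | 47/3 |

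For example, take $f_0=x_1\cdots x_k$ and $n=2n_*$. The posterior mean tends to zero in $L^2$, yet its $k$ largest scores identify the relevant variables.

### 3.2 Uncertainty Quantification

The method of [1] centers the importance before forming intervals. We give it the ideal centering
$$\Psi_p^c(f)=\Psi_p(f)-\operatorname{tr}(A_pC)-b_n.$$
The posterior mean of $\Psi_p^c(f)$ is $D_p$, which has expectation exactly zero at an irrelevant variable. Fix $\alpha\in(0,1)$. The *marginal* and *simultaneous* intervals are the equal-tailed credible intervals of levels $1-\alpha$ and $1-\alpha/P$. Put
$$\omega_n^2=\frac1{n^2}\sum_{S\ni1}\big(4\rho v\gamma_S^3+2\rho^2\gamma_S^2\big).$$

**Theorem 3 (Failure of BvM).** Let $n\ge P^2$.

(a) For irrelevant $p$, the posterior law of $(\Psi_p^c(f)-D_p)/\omega_n$ converges weakly to $N(0,1)$ in probability. The sampling law of $D_p/\sigma_n$ converges to $N(0,1)$.

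(b) The probability that the simultaneous interval of some irrelevant variable excludes zero tends to $1$ if $\limsup\omega_n/\sigma_n<1$. It tends to $0$ if $\liminf\omega_n/\sigma_n>1$.

(c) For fixed $f_0$ and an integer $j\ge2$,
$$\frac{\omega_n^2}{\sigma_n^2}\to\begin{cases}(\rho_j/v_j)^2+2\rho_j/v_j,&P^j\ll n\ll P^{j+1/2},\\ \infty,&P^{j+1/2}\ll n\ll P^{j+1}.\end{cases}$$

(d) Let $f_0$ be fixed. If $n\ge P^{(4k-1)/5+\epsilon}$, the simultaneous intervals of all relevant variables exclude zero with probability tending to one. If $f_{0,S}\ne0$ for some $S\ni p$ with $n=O(P^{|S|})$, then either interval covers $\Psi_p(f_0)$ with probability tending to zero.

The proof is in Appendix E. In the first regime of (c), a prior that predicts the unexplained variance correctly overstates the sampling variance by a factor of three. If $v_j>(1+\sqrt2)\rho_j$, it understates the variance and a false discovery becomes certain.

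**Multiple Comparisons.** Correct calibration requires the sampling law in its far tail. Let $\xi_1,\xi_2$ be independent standard normal variables, and put
$$T_n=\tau_1(\xi_1^2-1)+\tau_2\xi_2,\qquad\tau_1=\frac{v\gamma_1^2}n,\qquad\tau_2^2=\sigma_n^2-2\tau_1^2.$$
The chi-square term dominates below $n=P^{7/4}$, and the normal term dominates above it. We propose the following rule.

1. Let $\hat b$ be the average score after discarding the $\lceil\sqrt P\rceil$ largest.
2. Compute $\hat\tau_1,\hat\tau_2$ by replacing $t$ with $\operatorname{tr}G$ and $E|\beta|^2$ with $|\beta|^2$.
3. Select $p$ if $\Psi_p(\hat f)-\hat b$ exceeds the $(1-\alpha)^{1/P}$ quantile of $\hat\tau_1(\xi_1^2-1)+\hat\tau_2\xi_2$.

**Theorem 4 (Null law and exact error control).**

(a) For irrelevant $p$, $\sup_u|\Pr(D_p>u)-\Pr(T_n>u)|\to0$. For fixed $\theta>0$, define $u_n(\theta)$ by $\Pr(T_n>u_n(\theta))=\theta/P$. The number of irrelevant $p$ with $D_p>u_n(\theta)$ converges in law to Poisson$(\theta)$.

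(b) The probability that the rule selects an irrelevant variable tends to $\alpha$. In the setting of Theorem 2(a), it selects exactly the relevant set with probability tending to $1-\alpha$.

The proof is in Appendix C, except for the last assertion, which is proved in Appendix D.

**Proposition 1 (Finite width).** There is a constant $A=A(\kappa_0)$ such that Theorems 2–4 hold for the exact posterior of the network whenever $N\ge P^A$. The scores are then those of its posterior mean. The quantities $b_n$, $\operatorname{tr}(A_pC)$, $\hat\tau_1$ and $\hat\tau_2$ are still computed from $h$.

The proof is in Appendix F.

## 4 Discussion and Future Directions

A dense Gaussian BNN can select variables long before it can predict, as the experiments of [1] suggested. Its credible intervals do not have their nominal coverage in general, but the same fit supplies a correct calibration.

The thresholds are those of gradient importance and are not information-theoretic limits. They concern wide networks, and narrow networks that learn features may behave differently. The proof that the baseline is common to all variables uses the symmetry of the cube. Continuous or correlated inputs, and scores averaged over the training points, are not covered and are natural next problems.

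## References

[1] J. Z. Liu. Variable selection with rigorous uncertainty quantification using deep Bayesian neural networks. arXiv:1912.01189.

[2] Y. Wang and V. Ročková. Uncertainty quantification for sparse deep learning. *AISTATS*, 2020.

[3] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[4] S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random feature and kernel methods. *Appl. Comput. Harmon. Anal.*, 2022.

[5] T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.

[6] A. Radhakrishnan, D. Beaglehole, P. Pandit and M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 2024.

[7] L. Zhu, D. Davis, D. Drusvyatskiy and M. Fazel. Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277.

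[8] L. Zhu, D. Davis, D. Drusvyatskiy and M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.

[9] D. Freedman. On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.*, 1999.

[10] N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.

[11] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

[12] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences. *Ann. Math.*, 2010.

[13] J. Lee et al. Deep neural networks as Gaussian processes. *ICLR*, 2018.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

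[16] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

[17] V. de la Peña and E. Giné. *Decoupling*. Springer, 1999.

[18] A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.

## Appendix A. Preliminaries

**Notation.** For deterministic $a>0$, write $X\lesssim a$ if $(E|X|^q)^{1/q}\le c_qa$ for every fixed $q$. Write $X\prec a$, or $X=O_\prec(a)$, if $X\lesssim P^\epsilon a$ for every $\epsilon>0$. Constants are uniform in the indices $i,p,S$. Such bounds can be added and multiplied, and $\prec$ survives maxima over polynomially many indices. If $X\prec a$, then $|X|\le P^\epsilon a$ with *overwhelming probability*, meaning $1-O(P^{-D})$ for every $D$. Put
$$r_n=P^{-1}n^{-1/2}.$$

We identify functions with their coefficient vectors, and write $xx'$ for the coordinatewise product. Let $\phi_x=(\chi_S(x))_S$, let $\Phi$ have rows $\phi_i=\phi_{x_i}$, and let $\Lambda=\operatorname{diag}(\lambda_S)$ and $\Gamma=\operatorname{diag}(\gamma_S)$. Then
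$$C=(\Lambda^{-1}+s^{-2}\Phi^\top\Phi)^{-1}\preceq\Lambda,\qquad\hat f=\mathcal Ly,\qquad\mathcal L=s^{-2}C\Phi^\top=\Lambda\Phi^\top G.$$
The noiseless smoother is $\mathcal S=\mathcal L\Phi=I-C\Lambda^{-1}$. Multiplying all design points by a sign vector $z$ conjugates $C$ and $\mathcal S$ by $\operatorname{diag}(\chi_S(z))$. Hence every product of $C$, $\mathcal S$, $\mathcal S^\top$ and fixed diagonal matrices has a diagonal expectation.

A superscript minus means that observation 1 is deleted. Gaussian conditioning gives
$$\begin{aligned}G_{11}&=(s^2+\phi_1^\top C^-\phi_1)^{-1},&\beta_1&=G_{11}\{y_1-\hat f^-(x_1)\},\\ \hat f&=\hat f^-+\beta_1C^-\phi_1,&C&=C^--G_{11}C^-\phi_1\phi_1^\top C^-.\end{aligned}\tag{3}$$
Let $F$ be symmetric in the observations, and let $F^-$ not involve observation 1. The Doob martingale differences of $F$ have $L^q$ norm at most $2\|F-F^-\|_{L^q}$. Burkholder's inequality therefore gives
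$$F-F^-\lesssim a\quad\Longrightarrow\quad F-EF\lesssim a\sqrt n.\tag{4}$$

**Eigenvalues.** For fixed $l$ and $J$,
$$\lambda_l=h^{(l)}(0)P^{-l}\{1+O(P^{-1})\},\qquad\max_{l>J}\lambda_l=O(P^{-J-1}),\qquad\operatorname{tr}(A_p\Lambda)\le h'(1)/P.\tag{5}$$
Indeed, $\lambda_S=\sum_ma_mE[\bar x^m\chi_S(x)]$, where $\bar x$ is the mean of the coordinates. The expectation is the probability that $S$ is the set of indices occurring an odd number of times in $m$ uniform draws. For $|S|=l$, it vanishes unless $m=l+2r$ with $r\ge0$. It equals $l!P^{-l}$ for $r=0$ and is $O(P^{-l-r})$ for fixed $r$. For all $m\ge2J+2$ it is at most $E\bar x^{2J+2}=O(P^{-J-1})$. This proves the first two claims. The trace equals $\{h(1)-h(1-2/P)\}/2$.

By (3), $(s^2+h(1))^{-1}\le G_{ii}\le s^{-2}$. Thus $t\asymp n$ and $\gamma_S\asymp\min(1,n\lambda_S)$. Also $s^2E\operatorname{tr}G^2\le E|\beta|^2\le s^{-4}E|y|^2$, so $v\asymp1$. We have
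$$\sum_{S\ni p}\gamma_S\lesssim n/P,\qquad\max(n^{-1},P^{1/8}r_n)\lesssim\sigma_n\lesssim(nP)^{-1/2}.\tag{6}$$
The upper bounds follow from (5), and $\gamma_1\asymp1$ gives $\sigma_n\gtrsim1/n$. For the other lower bound, write $n=zP^j$ with $j\ge1$ and $1\lesssim z\le P$. Levels $j$ and $j+1$ give
$$\sum_{S\ni p}\gamma_S^4\gtrsim(n/P)\{z^{-1}+(z/P)^3\}\ge(n/P)P^{-3/4}.$$

Let $\|f\|_{\mathcal H}^2=\sum_S|f_S|^2/\lambda_S$.

**Lemma 1 (Evaluation at a new point).** Let $f$ be a random function, possibly vector-valued, independent of $x_1$. Suppose $\|f\|_{\mathcal H}\lesssim P^{O(1)}$ and $\|f\|\lesssim a$, where $a\ge P^{-O(1)}$. Then $|f(x_1)|\lesssim a$.

*Proof.* Bonami's inequality [14] bounds the $L^q$ norm of the part of degree at most $J$ by $(q-1)^{J/2}\|f\|$. The remaining part has $L^2$ norm $O(P^{-(J+1)/2})\|f\|_{\mathcal H}$ and supremum at most $\sqrt{h(1)}\|f\|_{\mathcal H}$. Its $L^q$ norm is therefore $O(P^{-(J+1)/q})\|f\|_{\mathcal H}$. Choose $J$ large, depending on $q$. ∎

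In every use below, the condition on $\|f\|_{\mathcal H}$ follows from $\|\mathcal Lu\|_{\mathcal H}\le|u|/s$, $\|Cg\|_{\mathcal H}^2\le g^\top Cg$, or $\|\Lambda^{1/2}g\|_{\mathcal H}=\|g\|$.

**Lemma 2 (Operator norms).** $\|C\|\lesssim1/n$ and $\|\mathcal L\|\lesssim n^{-1/2}$.

*Proof.* Consider all $f$ with $\|f\|=1$ and $\|f\|_{\mathcal H}^2\le\epsilon n$, where $\epsilon\le1$. Their $L^4$ norms are bounded by Lemma 1. The Paley–Zygmund inequality gives $E\min(|f(x)|,1)\ge c>0$, with $c$ independent of $\epsilon$. By symmetrization and contraction, the expected uniform deviation of the corresponding sample means is at most $4\sqrt{\epsilon h(1)}$.

Fix a small $\epsilon$. By the bounded differences inequality, all these functions satisfy $\sum_if(x_i)^2\ge c^2n/4$, except with probability exponentially small in $n$. On that event,
$$f^\top C^{-1}f=\|f\|_{\mathcal H}^2+s^{-2}\sum_if(x_i)^2\ge c'n$$
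for every unit $f$. Off the event, $\|C\|\le h(1)$. Finally, $\mathcal L\mathcal L^\top\preceq s^{-2}C$. ∎

**Lemma 3 (Basic estimates).**

(a) If $x$ is fixed or independent of the sample, then $\|C\phi_x\|\lesssim n^{-1/2}$ and $\|A_pC\phi_x\|\lesssim(nP)^{-1/2}$.

(b) $G_{11}-t/n\lesssim n^{-1/2}$, also conditionally on $x_1$.

(c) Let the labels be $f(x_i)$ for a deterministic $f$, with or without the noise. Suppose $y_1\lesssim\vartheta$, where $P^{-1}\le\vartheta\le1$. Then $\beta_1\lesssim\vartheta$ and
$$\hat f_S-\tilde\gamma_Sf_S\lesssim\vartheta\gamma_S/\sqrt n,\qquad\text{where }\ \tilde\gamma_S:=E\mathcal S_{SS}=\gamma_S\{1+O(n^{-1/2})\}.$$

(d) $|\beta|^2-E|\beta|^2\lesssim\sqrt n$.

The same estimates hold after deleting one or two observations.

*Proof.* (a) For uniform $x$, apply Lemma 1 with $\|C\|_F^2\le\|C\|\operatorname{tr}\Lambda$ and $\|A_pC\|_F^2\le\|C\|\operatorname{tr}(A_p\Lambda)$. By sign symmetry, the laws of the two norms do not depend on $x$.

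(b) By (3), (a) and Lemma 1, deleting an observation changes $\phi_x^\top C\phi_x$ by $\lesssim1/n$. Its mean does not depend on $x$. Apply (4) and the formula for $G_{11}$.

(c) Lemma 2 gives $\|\hat f^-\|\lesssim\vartheta$, so $\beta_1\lesssim\vartheta$. Next, $(C^-\chi_S)(x_1)\lesssim1/n$. This quantity also equals $\lambda_S(\chi_S-\mathcal S^-\chi_S)(x_1)\lesssim\lambda_S$. Hence $\hat f_S-\hat f_S^-\lesssim\vartheta\gamma_S/n$, and (4) gives the fluctuation bound.

With labels $\chi_S(x_i)$, the same estimate gives $\tilde\gamma_S-\tilde\gamma_S^-=O(\gamma_S/n)$. By (3) and (b),
$$\tilde\gamma_S=n\lambda_SE[\beta_1\chi_S(x_1)]=t\lambda_S\{1-\tilde\gamma_S^-+O(n^{-1/2})\}.$$
Solving for $\tilde\gamma_S$ proves the claim.

(d) Block inversion gives $\beta=(0,\beta^-)+\beta_1(1,-(\mathcal L^-)^\top\phi_1)$. The last vector is $Ge_1/G_{11}$ and has bounded norm. Thus
$$|\beta|^2-|\beta^-|^2=-2\beta_1(\mathcal L^-\beta^-)(x_1)+O(\beta_1^2)\lesssim1,$$
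and (4) applies. The final assertion holds because a deletion changes $\operatorname{tr}G$ by $O(1)$. ∎

**Proof of (2).** Here $\gamma_S\to1$ for $|S|\le j$, and $\gamma_S\to0$ uniformly for $|S|>j$. By Lemma 3(b,c) and (5),
$$\rho=s^2+\sum_S\lambda_S(1-\tilde\gamma_S^-)+o(1)=\rho_j+o(1).$$
Also $v=\rho^2E\beta_1^2=s^2+E\|\hat f^--f_0\|^2+o(1)$. The variance part of this risk is $O(\sum_S\gamma_S^2/n)=O(P^j/n+n/P^{j+1})=o(1)$. The squared bias is $v_j-s^2+o(1)$. ∎

## Appendix B. Proof of Theorem 1

Write $A=A_p$.

**Fluctuations.** By (3),
$$\Psi_p(\hat f)-\Psi_p(\hat f^-)=2\beta_1(C^-A\hat f^-)(x_1)+\beta_1^2\|AC^-\phi_1\|^2.\tag{7}$$
Put $a=\sqrt{\mu_p}/n+\sigma_n/\sqrt n$. Then $1/(nP)\lesssim a$ by (6), and $\|\Gamma A\hat f\|/n\lesssim a$ by Lemma 3(c). We claim that $\|CA\hat f\|\lesssim a$.

Split $A=A'+A''$, where $A'$ keeps the sets with $n\lambda_S>1$. Lemma 2 gives $\|CA'\hat f\|\lesssim a$. For $u=\Lambda A''\hat f$, we have $CA''\hat f=u-\mathcal L\Phi u$ and $\|u\|\lesssim a$. Moreover,
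$$u(x_1)=(\Lambda A''\hat f^-)(x_1)+\beta_1\langle\Lambda A''\phi_1,AC^-\phi_1\rangle\lesssim a,$$
because $\|\Lambda A''\phi_1\|^2\le\operatorname{tr}(A\Lambda)/n$. By exchangeability, $|\Phi u|\lesssim a\sqrt n$. Lemma 2 now proves the claim.

Applying the claim to the deleted sample shows that (7) is $\lesssim a$. Then (4) gives
$$\Psi_p(\hat f)-E\Psi_p(\hat f)\lesssim\sigma_n+\sqrt{\mu_p/n}.\tag{8}$$

**The mean.** Let $m_p(S)=E\|A_p\mathcal S\chi_S\|^2$ and $\ell=\mathcal Le_1=G_{11}C^-\phi_1$. Since $E[\mathcal S^\top A_p\mathcal S]$ is diagonal,
$$E\Psi_p(\hat f)=\sum_Sf_{0,S}^2m_p(S)+s^2nE\|A_p\ell\|^2.\tag{9}$$
The last term does not depend on $p$. Fix an irrelevant $p'$. If $S$ contains neither $p$ nor $p'$, then $m_p(S)=m_{p'}(S)$. We will prove that, for $p\in S$, $p'\notin S$ and $|S|\le\sqrt P$,
$$m_p(S)-m_{p'}(S)=\gamma_S^2+O(r_n+\gamma_S^2n^{-1/2}).\tag{10}$$
This gives $ED_p=\mu_p+O(r_n+\mu_pn^{-1/2})$. Since $\mu_p=O(1)$, (6) and (8) then prove the theorem.

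To prove (10), take any nonempty $S$ with $|S|\le\sqrt P$, whether or not it contains $p$. We have
$$m_p(S)=nE\sum_i\chi_S(x_1x_i)\langle A\ell,\mathcal Le_i\rangle.$$
The sum is invariant under a common sign change of the design. We may therefore condition on $x_1=\mathbf 1$, the vector of ones, and obtain $m_p(S)=nE\langle A\ell,\mathcal S\chi_S\rangle$.

This expression is linear in $\chi_S$. So we may replace $\chi_S$ by its average $Q$ over the permutations that fix $p$. The benefit is that $Q(\mathbf 1)=1$ while $Q$ is small at a typical point. Precisely, $Q(x_2)\lesssim\vartheta$, where $\vartheta=1$ if $S=\{p\}$ and $\vartheta=P^{-1/2}$ otherwise. Indeed, $\|Q\|^2$ is the reciprocal of the size of the orbit of $S$. For the $q$th moment, use Bonami's inequality if $|S|\le q+1$, and $E|Q|^q\le\|Q\|^2$ otherwise.

Put $\phi=\phi_{\mathbf 1}$ and $g=\mathcal S^-Q$. By (3), $\mathcal SQ=g+(1-g(\mathbf 1))\ell$. Hence
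$$m_p(S)=nE[(1-X_1)X_2]+nE[G_{11}X_3],\tag{11}$$
where
$$X_1=g(\mathbf 1),\qquad X_2=G_{11}^2\|AC^-\phi\|^2,\qquad X_3=\langle AC^-\phi,g\rangle.$$

To factor these expectations, delete observation 2 as well, and denote the resulting objects by $C',g'$. Then
$$C^-\phi=C'\phi-\eta C'\phi_2,\qquad g=g'+\eta'C'\phi_2,$$
with scalars $\eta\lesssim n^{-1/2}$ and $\eta'\lesssim\vartheta$. Lemma 3(c) and (6) give $\|Ag'\|\lesssim\vartheta(\gamma_S+P^{-1/2})$. By Lemmas 1–3, the increments of $X_1$, $\|AC^-\phi\|^2$ and $X_3$ are, respectively,
$$\begin{aligned}
\eta'(C'\phi)(x_2)&\lesssim\vartheta n^{-1/2},\\
-2\eta(C'AC'\phi)(x_2)+\eta^2\|AC'\phi_2\|^2&\lesssim n^{-2}P^{-1/2},\\
-\eta(C'Ag')(x_2)+\eta'(C'AC'\phi)(x_2)-\eta\eta'\|AC'\phi_2\|^2&\lesssim\vartheta n^{-3/2}(\gamma_S+P^{-1/2}).
\end{aligned}$$
By (4) and Lemma 3(b), the standard deviations of $X_1,X_2,X_3,G_{11}$ are at most of orders
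$$\vartheta,\qquad n^{-3/2}P^{-1/2},\qquad\vartheta(\gamma_S+P^{-1/2})/n,\qquad n^{-1/2}.$$
Factoring both expectations in (11) therefore costs
$$O\big(\vartheta n^{-1/2}(\gamma_S+P^{-1/2})\big)=O(r_n+\gamma_S^2n^{-1/2}).$$
When $S=\{p\}$, this uses $\gamma_1\asymp1$.

Now $EX_1=\tilde\gamma_S^-$, and $EX_2$ does not depend on $p$. The matrix $E[C^-A\mathcal S^-]$ is diagonal and constant on the orbit of $S$. Since $C^-=\Lambda(I-\mathcal S^-)^\top$,
$$EX_3=\lambda_S\{A_{SS}\tilde\gamma_S^--m_p^-(S)\}.$$
Let $\Delta$ be the left side of (10). Subtracting the identities for $p$ and $p'$ gives
$$\Delta=t\lambda_S(\tilde\gamma_S^--\Delta^-)+O(r_n+\gamma_S^2n^{-1/2}).$$
It follows that $\Delta=\gamma_S\tilde\gamma_S^-+\gamma_S(\Delta-\Delta^-)+O(r_n+\gamma_S^2n^{-1/2})$. Finally, (7) with labels $\chi_S(x_i)$ gives $\Delta-\Delta^-=O((\gamma_S+P^{-1/2})/n)$. This proves (10). ∎

The lower bound on the baseline stated after Theorem 1 also follows from (9). Since $C^-_{SS}\ge(\lambda_S^{-1}+n/s^2)^{-1}$, its last term gives $b_n\gtrsim n^{-1}\sum_{S\ni p}\gamma_S^2\gtrsim P^{-3/2}$.

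**Remark 1 (Ambient derivatives).** The proof applies unchanged when $A_p$ is restricted to one level $|S|=l$, with the signal restricted likewise and the same error bound. Let $\lambda_l'$ be the eigenvalues of $h'$, which satisfy the first two estimates in (5). The ambient derivative of $\sum_i\beta_ih(x_i\cdot x/P)$ in $x_p$ has squared norm
$$\sum_S\big\{\lambda'_{|S\triangle\{p\}|}/(P\lambda_S)\big\}^2\hat f_S^2.$$
Levels above a large fixed $J$ are negligible. The rest is a term common to all $p$, plus $\sum_{S\ni p,\,|S|\le J}w_{|S|}\hat f_S^2$ with $w_l=1+O(1/P)$. So the two scores differ by a common term and an error $\lesssim(\sigma_n+\mu_p)/P$. Theorems 2 and 4(b) are unaffected.

## Appendix C. Proof of Theorem 4

Let $\mathcal I$ be a set of irrelevant variables of fixed size, and let $B$ project onto the sets $S$ that meet $\mathcal I$. Let $G_0,\mathcal L_0,\beta^0$ be the objects defined by the reduced prior covariance $\Lambda(I-B)$. Let $\mathcal F$ be generated by $y$ and the columns outside $\mathcal I$. Given $\mathcal F$, these objects are fixed and the columns in $\mathcal I$ consist of independent signs.

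Restricting the quadratic form in Lemma 2 to the range of $I-B$ gives $\|\mathcal L_0\|\lesssim n^{-1/2}$. As in Lemma 3, $\beta_i^0\lesssim1$ and $|\beta^0|^2-E|\beta^0|^2\lesssim\sqrt n$. Put $c_l=\gamma_l/t$.

**Lemma 4 (Null expansion).** For a sufficiently large fixed $J$, let
$$H=\sum_{T\cap\mathcal I=\emptyset,\ |T|<J}c_{|T|+1}^2\chi_T,\qquad M_{ii'}=\beta_i^0\beta_{i'}^0H(x_ix_{i'})\mathbf 1_{i\ne i'}.$$
Then, for $p\in\mathcal I$,
$$D_p=U_p+O_\prec(r_n),\qquad U_p=\sum_{i,i'}M_{ii'}x_{ip}x_{i'p}.$$

*Proof. Step 1: a block formula.* Let $\Sigma=B\Gamma/t$, and let $Z$ have rows $z_i=\Sigma^{1/2}\phi_i$. Then $\|\Sigma\|=O(1/n)$ and $|z_i|^2=O(1/P)$. Define
$$W=Z^\top G_0Z-t\Sigma,\qquad R=(I+W)^{-1},\qquad\zeta=Z^\top\beta^0.$$
Integrating out $(I-B)f$ leaves a Gaussian regression with noise covariance $G_0^{-1}$. Since $\Lambda^{-1}=\Sigma^{-1}-tI$ on the range of $B$,
$$BCB=\Sigma^{1/2}R\Sigma^{1/2},\qquad B\hat f=\Sigma^{1/2}R\zeta,\qquad\beta=\beta^0-G_0ZR\zeta.\tag{12}$$
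Given $\mathcal F$, the $z_i$ are independent and centered. The Marcinkiewicz–Zygmund inequality gives $|\zeta|\lesssim\sqrt{n/P}$. It also gives $|Z^\top g|\lesssim P^{-1/2}$ for every $\mathcal F$-measurable $g$ of bounded norm.

*Step 2: $\|W\|\prec P^{-1/2}$.* We use the matrix Khintchine inequality [15, Theorem 4.1.1] in the following form. For fixed matrices $Z,V$ with rows $z_i,v_i$, and independent signs $\epsilon_i$,
$$\Big\|\sum_i\epsilon_iz_iv_i^\top\Big\|\lesssim\sqrt{\log n}\,\big(\|Z\|\max_i|v_i|+\|V\|\max_i|z_i|\big).\tag{13}$$
Only $\log n$ appears because the rows span spaces of dimension at most $n$. As in [16], symmetrization and (13) with $V=Z$ give $\|Z^\top Z-n\Sigma\|\prec P^{-1/2}$ and $\|Z\|\lesssim1$.

Next, $0\preceq G_0-G\preceq G_0\Phi B\Lambda\Phi^\top G_0$. By the argument of Step 1, the diagonal entries of the last matrix are $\lesssim1/P$. Lemma 3(b) gives $\max_i|(G_0)_{ii}-t/n|\prec P^{-1/2}$. Therefore
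$$\Big\|\sum_i(G_0)_{ii}z_iz_i^\top-t\Sigma\Big\|\prec P^{-1/2}.$$

For the off-diagonal sum, condition on $\mathcal F$. By decoupling [17, Theorem 3.1.1], its moments are bounded, up to constants, by those of $\sum_iz_iv_i^\top$. Here $v_i=\sum_{i'\ne i}(G_0)_{ii'}z'_{i'}$, and $Z'$ is a conditionally independent copy of $Z$. We have $\max_i|v_i|\prec P^{-1/2}$ and $\|V\|\lesssim1$. Symmetrization and (13) give the bound $\prec P^{-1/2}$.

Since $\|R\|=O(n)$ always, we also get $\|R-I\|\prec P^{-1/2}$.

*Step 3: the remainder is almost deterministic.* Let $\Sigma_p=A_p\Sigma$ and
$$F=\Psi_p(\hat f)-\zeta^\top\Sigma_p\zeta=\zeta^\top(R\Sigma_pR-\Sigma_p)\zeta.$$
Delete observation 1, keeping $t$ and $\Sigma$ unchanged. Let $g_1=(G_0)_{11}$ and $w=Z^\top G_0e_1/g_1$. Block inversion gives
$$W=W^-+g_1ww^\top,\qquad\zeta=\zeta^-+\beta_1^0w,\qquad|w|\lesssim P^{-1/2}.$$
In particular, $R^-$ and $\zeta^-$ obey the same bounds as $R$ and $\zeta$. Suppose $b$ does not involve observation 1 and $|b|\prec a$, with $a$ a power of $n$ times a power of $P$. Then Lemma 1 gives
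$$w^\top b=(\Sigma^{1/2}b-\mathcal L_0^-Z^-b)(x_1)\prec a/\sqrt n.\tag{14}$$
By (12), $\beta_1=\beta_1^0-g_1w^\top R\zeta$. It follows that $R\zeta=R^-\zeta^-+\beta_1R^-w$, and then (14) gives $\beta_1-\beta_1^0\prec P^{-1/2}$. Expanding,
$$\begin{aligned}F-F^-={}&2\beta_1w^\top(R^-\Sigma_pR^--\Sigma_p)\zeta^-+2(\beta_1-\beta_1^0)w^\top\Sigma_p\zeta^-\\&+w^\top\big(\beta_1^2R^-\Sigma_pR^--(\beta_1^0)^2\Sigma_p\big)w.\end{aligned}$$
Each term is $\prec1/(nP)$. For the first two use (14), and for the third use the bound on $|w|$. By (4), $F-EF\prec r_n$.

*Step 4: the main term.* We have
$$\zeta^\top\Sigma_p\zeta=\sum_{i,i'}\beta_i^0\beta_{i'}^0\sum_{S\ni p}c_{|S|}^2\chi_S(x_ix_{i'}).$$
The diagonal part is $|\beta^0|^2\operatorname{tr}\Sigma_p^2$. It differs from its mean by $\lesssim\sqrt n/(nP)=r_n$. The off-diagonal part has mean zero. By (5), its terms with $|S|>J$ contribute $\lesssim r_n$ when $J$ is large.

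Group the other terms by $S\cap\mathcal I$. Given $\mathcal F$, each group is a quadratic form in the independent signs $\chi_{S\cap\mathcal I}(x_i)$. Apply Bonami's inequality to this form and then to its kernel. This bounds the group by $\lesssim n(\sum c_{|S|}^4)^{1/2}$, with the sum taken over the group.

At each level $l\le J$, a fraction $O(1/P)$ of the sets containing $p$ contain another element of $\mathcal I$. Those groups therefore contribute $\lesssim P^{-1/2}\sigma_n\lesssim r_n$. The remaining group is $U_p$. ∎

Write $X\approx Y$ if there is $\delta>0$ such that, for every $D$, all large $P$ and all $u$,
$$\Pr(X>u)\le(1+P^{-\delta})\Pr(Y>u-P^{-\delta})+P^{-D},$$
and the same holds after exchanging $X$ and $Y$, changing both signs, or doing both. This relation is transitive. It holds whenever $X-Y\prec P^{-c}$ for some $c>0$.

**Lemma 5 (Replacement with relative error).** Let $X_0,\dots,X_n$ satisfy $X_{i-1}=V_i+L_i\eta_i$ and $X_i=V_i+L_i\eta_i'$. Suppose $\eta_i,\eta_i'\lesssim1$ are independent of $(V_i,L_i)$ and have the same first two moments. Suppose also that $L_i\lesssim d_i$, with $\sum_id_i^2=O(1)$ and $\max_id_i\le P^{-c}$ for some $c>0$. Then $X_0\approx X_n$.

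*Proof.* Put $e=P^{-c/8}$, $F_i(u)=\Pr(X_i>u)$ and $F^*=\max_iF_i$. Choose a smooth $\varphi$ with $\mathbf 1_{(u,\infty)}\le\varphi\le\mathbf 1_{(u-e,\infty)}$ and $\varphi'''=O(e^{-3})$. Expand $\varphi(X_{i-1})$ and $\varphi(X_i)$ around $V_i$. The expectations of the terms of order at most two agree.

With overwhelming probability, $|L_i\eta_i|$ and $|L_i\eta_i'|$ are at most $d_i/e\le e/2$. The remainders are then $O(d_i^3e^{-6})$, and they vanish unless $X_i>u-2e$. Since $\sum_id_i^3=O(e^8)$,
$$F^*(u)\le F_0(u-e)+eF^*(u-2e)+P^{-D}.$$
After $r$ iterations, $F^*(u)\le(1+2e)F_0(u-2re)+e^r+2P^{-D}$. Take $r$ large and fixed. The other inequalities follow in the same way. ∎

**The conditional law of $U_p$.** We first bound a kernel matrix. Let $K$ be a centered polynomial of bounded degree in the variables outside $\mathcal I$, symmetric in them, with $\|K\|=1$. Let $\mathsf K=(K(x_ix_{i'})\mathbf 1_{i\ne i'})$. By symmetry, the coefficients of $K$ are $O(P^{-1/2})$. So the convolution $K*K=\sum_SK_S^2\chi_S$ has norm $O(P^{-1/2})$.

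Given $x_i$ and $x_{i'}$, an off-diagonal entry of $\mathsf K^2$ is a sum of $n-2$ independent terms with mean $(K*K)(x_ix_{i'})$. It is therefore $\lesssim nP^{-1/2}+\sqrt n$. The diagonal entries are $\lesssim n$. Thus
$$\|\mathsf K\|\le\|\mathsf K^2\|_F^{1/2}\lesssim nP^{-1/4}.\tag{15}$$

Write $H=c_1^2+H_1$, and let $M_1$ be the part of $M$ that comes from $H_1$. By (12), $|\beta-\beta^0|\prec\sqrt{n/P}$. Hence $|\beta^0|^2=E|\beta|^2\{1+O_\prec(P^{-1/2})\}$. From the definitions, for $J$ large,
$$\tau_1=c_1^2E|\beta|^2,\qquad\tau_2^2=2(E|\beta|^2)^2\|H_1\|^2\{1+O(1/P)\}.$$
Apply (15) to normalized versions of $H_1$ and $H_1^2-\|H_1\|^2$. In the second case, evaluate the quadratic form at the vector $((\beta_i^0)^2)_i$. This gives
$$\|M_1\|\prec P^{-1/4}\tau_2,\qquad2\|M_1\|_F^2=\tau_2^2\{1+O_\prec(P^{-1/4})\}.$$
Every row of $M$ has norm $\prec\sigma_n/\sqrt n$.

Now condition on $\mathcal F$, within an event of overwhelming probability on which these bounds, and $\max_i|\beta_i^0|\prec1$, hold with a loss of $P^{1/100}$. There $\|M\|_F=O(\sigma_n)$. Lemma 5 gives $U_p/\sigma_n\approx g^\top Mg/\sigma_n$ for a standard Gaussian vector $g$.

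Put $\xi_1=\beta^0\cdot g/|\beta^0|$. Then
$$g^\top(M-M_1)g=c_1^2\Big\{|\beta^0|^2\xi_1^2-\sum_i(\beta_i^0g_i)^2\Big\}=\tau_1(\xi_1^2-1)+O_\prec(P^{-1/3}\sigma_n).$$
In $g^\top M_1g$, replace the component of $g$ along $\beta^0$ by an independent copy. This changes the form by $\lesssim\|M_1\|$ and makes it independent of $\xi_1$. Since $\operatorname{tr}M_1=0$, the new form is $\sum_im_i(\tilde g_i^2-1)$, where the $m_i$ are the eigenvalues of $M_1$ and the $\tilde g_i$ are independent standard normals. Lemma 5 replaces each $\tilde g_i^2-1$ by an $N(0,2)$ variable. We conclude that
$$U_p/\sigma_n\approx T_n/\sigma_n\tag{16}$$
conditionally on $\mathcal F$, uniformly over the chosen event.

**Proof of (a).** For any $c,D>0$, uniformly in $u$,
$$\Pr(T_n>u-P^{-c}\sigma_n)\le(1+o(1))\Pr(T_n>u)+P^{-D}.\tag{17}$$
This property holds for a normal variable and for its square. For $T_n$, condition on the term with the smaller coefficient.

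Since $r_n\lesssim P^{-1/8}\sigma_n$, Lemma 4 with (16) and (17) gives the marginal limit. The $U_p$, $p\in\mathcal I$, are conditionally independent, so
$$\Pr\{D_p>u_n(\theta)\text{ for all }p\in\mathcal I\}=(1+o(1))(\theta/P)^{|\mathcal I|}.$$
All factorial moments of the number of exceedances therefore converge to those of Poisson$(\theta)$.

**Error control in (b).** By Theorem 1, with overwhelming probability, all irrelevant variables have $|D_p|\le P^\epsilon\sigma_n$. All relevant variables have $D_p\ge-P^\epsilon\sigma_n$, because $1/n\lesssim\sigma_n$. Hence the trimmed sum of the $D_p$ differs from their sum over the irrelevant variables by $O(P^{1/2+\epsilon}\sigma_n)$.

For distinct irrelevant $p,p'$, Lemma 4 gives $|ED_pD_{p'}|\prec\sigma_nr_n$. Chebyshev's inequality now shows that $|\hat b-b_n|\le P^{-1/20}\sigma_n$ with probability tending to one. Lemma 3(b,d) gives $\hat\tau_i/\tau_i-1\prec n^{-1/2}$.

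Put $\theta=-\log(1-\alpha)$. By (17), for every small $\epsilon>0$, the cutoff that the rule applies to $D_p$ lies between $u_n(\theta+\epsilon)$ and $u_n(\theta-\epsilon)$ with probability tending to one. By (a), the probability of a false selection tends to $1-e^{-\theta}=\alpha$. ∎

## Appendix D. Proof of Theorem 2

Put $\bar u_n=\tau_1\log P+\tau_2\sqrt{\log P}$. For fixed $\theta$ and large $P$, normal tail bounds give $u_n(\theta)\asymp\bar u_n$, with constants independent of $\theta$. By Theorem 4(a), the largest irrelevant $D_p$ lies between $u_n(\theta)$ and $u_n(1/\theta)$ with limiting probability close to one when $\theta$ is large.

Since $1/n\lesssim\sigma_n=o(\bar u_n)$, Theorem 1 shows that each relevant variable satisfies
$$D_p=\mu_p+o(\mu_p+\bar u_n)$$
in probability. It remains to compare $\mu=\min_{p\text{ relevant}}\mu_p$ with $u_n(\theta)$. By passing to subsequences, we may assume $n/n_*\to c\in[0,\infty]$.

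Suppose first that $0<c<\infty$. We have $\kappa_k=j+r/6$ with $r\in\{0,\dots,4\}$, and $\ell_P\to\infty$. So $P^j\ll n\le P^{j+2/3+o(1)}$. As $j<k$, (2) and (5) give
$$\mu\sim\psi_*\Big(\frac{n\,h^{(k)}(0)}{\rho_jP^k}\Big)^2.$$
The levels above $j$ contribute $O(n^4P^{-3j-4})$ to $\sum_{S\ni p}\gamma_S^4$, which is smaller than $P^{j-1}$ by a power of $P$. The sum is therefore asymptotic to $P^{j-1}/(j-1)!$.

If $k=2$, then $j=1$ and $u_n(\theta)\sim2\tau_1\log P$. If $k\ge3$, then $j\ge2$ and $u_n(\theta)\sim\sigma_n\sqrt{2\log P}$. In both cases,
$$u_n(\theta)\sim\frac{2v_j\ell_PP^{(j-1)/2}}{n\sqrt{(j-1)!}},\qquad\text{so}\qquad\frac{\mu}{u_n(\theta)}\to c^3.$$

For $c=0$ and $c=\infty$, use $\gamma_S\asymp\min(1,n\lambda_S)$. This shows that $\bar u_n/n$ is comparable to a nonincreasing function of $n$. For $n\le P^k$ we have $\mu\asymp(n/P^k)^2$. Hence $\mu/\bar u_n=O(n/n_*)$ for $n\le n_*$, and $\mu/\bar u_n\gtrsim n/n_*$ for $n_*\le n\le P^k$. For $n\ge P^k$, we have $\mu\asymp1$ and $\bar u_n\to0$.

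This proves both parts. Together with the location of the cutoff found in Appendix C, it also proves the last assertion of Theorem 4(b). ∎

## Appendix E. Proof of Theorem 3

Let $C_p=A_pCA_p$. Under the posterior, $X=\Psi_p^c(f)-D_p$ is a centered Gaussian polynomial of degree two, with variance
$$V_p=4\hat f^\top C_p\hat f+2\|C_p\|_F^2.$$
Diagonalizing $C_p$ gives, for $|u|\|C\|\le1/4$,
$$\log E(e^{uX}\mid\text{data})=\tfrac12u^2V_p\{1+O(|u|\|C\|)\}.\tag{18}$$

**(a), (b).** Let $p$ be irrelevant and take $\mathcal I=\{p\}$ in (12). With overwhelming probability, $C_p$ lies between $(1\pm P^{-1/3})\Sigma$ in the semidefinite order. Moreover,
$$\|\Sigma^{1/2}\hat f\|=|\Sigma R\zeta|=|\Sigma\zeta|+O_\prec(r_n).$$
The argument of Step 4 of Lemma 4 gives $|\Sigma\zeta|^2=|\beta^0|^2\operatorname{tr}\Sigma^3+O_\prec(\sigma_n/n)$.

Since $n\ge P^2$, we have $\omega_n\gtrsim\sigma_n\gtrsim\sqrt P/n$. Thus, uniformly over irrelevant $p$ and with overwhelming probability,
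$$V_p=(1+o(1))\big(4E|\beta|^2\operatorname{tr}\Sigma^3+2\operatorname{tr}\Sigma^2\big)=(1+o(1))\omega_n^2,\qquad\|C\|/\omega_n\le P^{-1/3}.$$
Equation (18) with $u$ of order $1/\omega_n$ gives posterior normality. With $u$ of order $\sqrt{\log P}/\omega_n$, the Gärtner–Ellis theorem shows that the simultaneous intervals have endpoints
$$D_p\pm(1+o(1))\,\omega_n\sqrt{2\log P}.$$

On the sampling side, $\tau_1\lesssim P^{-1/2}\sigma_n$. Theorem 4(a) shows that $D_p/\sigma_n$ is asymptotically standard normal. Together with the lower-tail bound in (16), it gives
$$\max_{p\text{ irrelevant}}|D_p|=(1+o(1))\,\sigma_n\sqrt{2\log P}$$
in probability. Comparing the last two displays proves (b).

**(c).** The levels above $j$ contribute a quantity of order $n^2P^{-j-2}$ to $\sum_{S\ni p}\gamma_S^2$. In the first regime this is $o(P^{j-1})$. The sums of $\gamma_S^2$, $\gamma_S^3$ and $\gamma_S^4$ are then all asymptotic to $P^{j-1}/(j-1)!$, and (2) gives the limit. In the second regime the levels above $j$ dominate the sum of squares, while $\gamma_S\to0$ uniformly on them. Hence $\sum_{S\ni p}\gamma_S^4=o(\sum_{S\ni p}\gamma_S^2)$.

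**(d).** For every $p$, Lemmas 2 and 3(c) give
$$V_p\le\|C\|\{4\Psi_p(\hat f)+2\operatorname{tr}(A_p\Lambda)\}\lesssim(\mu_p+P^{-1})/n.$$
Gaussian polynomials of degree two have exponential tails on the scale of their standard deviation. By Theorem 1 and (6), both intervals therefore lie within $O_\prec(\sqrt{\mu_p/n}+(nP)^{-1/2})$ of $\mu_p$.

If $n\ge P^{(4k-1)/5+\epsilon}$, each relevant $p$ has $\mu_p\gtrsim\min(1,n/P^k)^2\ge P^c(nP)^{-1/2}$ for some $c>0$. Its interval thus excludes zero. Under the second hypothesis, $\gamma_S$ stays away from one. So $\Psi_p(f_0)-\mu_p$ stays away from zero, while the interval shrinks to $\mu_p$. ∎

## Appendix F. Proof of Proposition 1

Given the hidden weights, the network is a centered Gaussian process with a kernel $k_N$. We control this kernel layer by layer, as in [18]. For a fixed pair of inputs, each layer's $2\times2$ covariance is conditionally an average of $N$ independent subexponential matrices. Its conditional mean is a locally Lipschitz function of the previous covariance, because $\varkappa$ is Lipschitz and the variances are at least $\sigma_b^2$. Bernstein's inequality and a union bound give, for $\eta\le1$,
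$$\Pr\Big\{\max_{x,x'}|k_N(x,x')-h(x\cdot x'/P)|>\eta\Big\}\le c\,4^Pe^{-N\eta^2/c}.$$
Take $\eta=P^{-D}$ with $D$ large in terms of $\kappa_0$. Choose $A$ so that this probability is at most $e^{-n^2}$ for $N\ge P^A$ and large $P$.

At every width, the prior has $Ef(x)=0$ and $Ef(x)^2=h(1)$. Jensen's inequality applied to the marginal likelihood bounds the posterior density with respect to the prior by
$$\exp\{(|y|^2+nh(1))/(2s^2)\}.$$
This is $e^{O(n)}$ with overwhelming probability. So the exceptional hidden weights have posterior probability at most $e^{-n^2/2}$. By Cauchy–Schwarz, their contribution to the posterior mean is also exponentially small.

For all other hidden weights, the conditional posterior is Gaussian. By the resolvent identity, its mean and covariance functions differ uniformly from those at infinite width by $O(n^3\eta)$. The same bound holds for the Frobenius norm of the difference of the covariance operators. It also holds for the difference of the traces against $A_p$, since
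$$\operatorname{tr}(A_pC)=\tfrac12E_x\{C(x,x)-C(x,x^{\oplus p})\},$$
where $x^{\oplus p}$ is $x$ with coordinate $p$ flipped.

The scores, and the conditional means and variances of the $\Psi_p^c(f)$, therefore change by $n^{O(1)}P^{-D}$. For $D$ large this is negligible on every scale used above, so Theorems 2 and 4 carry over. The estimates of Appendix E hold uniformly over the nonexceptional hidden weights, and hence for their posterior mixture. This gives Theorem 3. ∎
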